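# Minimax Rates for Minimum Hellinger Distance Estimation in Finite Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kepplinger and Vidyashankar proposed a Horvitz–Thompson-adjusted minimum Hellinger distance estimator (MHDE) and stated a root-$n$ limit theorem with a finite-population correction. We determine how much of this accuracy the design alone can guarantee. The target is the fit that a census would return with the same bandwidth $h$. The risk is the worst-case mean squared error over finite populations in a small Hellinger neighborhood of a density in a smooth parametric model. For compactly supported kernels on $\mathbb R^d$, with $h\to0$ and $Nh^d\to\infty$, we show: (i) under every Poisson design, an explicit function of the ordered inclusion probabilities gives the minimax risk up to powers of $\log(1/h)$; (ii) if these probabilities are all at least $1/2$, the root-$n$ rate is attainable, with a correction determined by the $h^{-d}$ largest weights; (iii) under simple random sampling with fraction $\alpha\le\alpha_0<1/2$ and $nh^d\gg\log^2(1/h)$, the minimax risk has exact order
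$$\frac{h^{-d(1-2\alpha)/(1-\alpha)}}{n\,\log(1/h)\,\log\{2+\alpha\log(1/h)\}},$$
and no design of the same fixed size improves this order; and (iv) under equal-probability Poisson sampling with $\alpha$ bounded away from one and $nh^d\to\infty$, the Horvitz–Thompson-adjusted MHDE has worst-case risk of order $1/(nh^d)$. All upper bounds are attained by explicit estimators.

## 1 Introduction

Minimum Hellinger distance estimation is a classical way to fit a parametric model that is only approximately correct [1]. Kepplinger and Vidyashankar [2] adapted it to complex surveys through a Horvitz–Thompson (HT) adjusted kernel density estimator (KDE); see [3] for a related method for ordinal data. Two different sample sizes govern their results. Their deviation bound conditional on the finite population [2, Proposition 3.2] involves $n_{\rm eff}h^d$. Their central limit theorem [2, Theorem 3.11], stated for a smooth superpopulation density, involves a variance-adaptive sample size $n_{\text{V-eff}}$. The latter is free of the bandwidth and includes a finite-population correction.

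We ask whether this faster rate can be guaranteed over finite populations, by the MHDE or by any other estimator. In a census $n_{\text{V-eff}}$ is infinite and the estimator equals the MHDE computed from all units. This *census MHDE* is therefore the natural target for a rate with a finite-population correction, as is customary for implicitly defined survey parameters [4].

The answer depends on the units with the largest weights, whose outlying values are called high-leverage observations in [2]. With equal probabilities and a fixed sampling fraction, the bandwidth can be removed from the rate exactly when at least half of the population is sampled. With unequal probabilities, a vanishing fraction of the units can change the rate while leaving $n_{\rm eff}$ and $n_{\text{V-eff}}$ asymptotically unchanged.

The closest earlier work concerns unseen classes. Unbiased extrapolation from a sample goes back to Goodman [5] and Good and Toulmin [6]. Polyanskiy, Suresh and Wu [7] found the threshold $1/2$ and the exponent $\alpha/(1-\alpha)$ in lossy population recovery. Polyanskiy and Wu [8] obtained them for the number of distinct elements in an urn. Below the threshold, both results are sharp up to logarithmic factors. Our priors start from the generating functions used in that line of work, in particular in [9]. For power sums under i.i.d. sampling, the logarithmic gain over the plug-in estimator is due to Jiao et al. [10].

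These results concern counts observed with a common sampling probability. Here the inclusion probabilities are arbitrary, overlapping kernels prevent a reduction to counts, and the target is a maximizer. For equal probabilities we also determine the logarithmic factors, uniformly in $\alpha\le\alpha_0<1/2$.

Section 2 defines the estimators, Section 3 states the bounds, and Section 4 evaluates them for three designs. The proofs are in the Appendix.

### 1.1 Background

For each $\gamma\in\mathbb N$, the population $\mathscr U=\{1,\dots,N\}$ carries fixed values $\mathbf y=(y_1,\dots,y_N)$ in $\mathbb R^d$. We suppress $\gamma$ and take limits as $\gamma\to\infty$. The sample $\mathscr S$ has a known law that does not depend on $\mathbf y$. Put $\delta_i=\mathbf 1\{i\in\mathscr S\}$ and $\pi_i=\mathbb E\delta_i$, and label the units so that $\pi_1\le\dots\le\pi_N$. In a Poisson design the $\delta_i$ are independent and $\pi_1>0$.

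Let $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ be a family of densities and $\psi_\theta=\sqrt{f_\theta}$. For a function $r$, let $\vartheta(r)$ be a maximizer over $\Theta$ of the affinity $\langle\psi_\theta,r\rangle=\int\psi_\theta r$. With $K_h=h^{-d}K(\cdot/h)$, set
$$\bar f(y)=\frac1N\sum_{i\in\mathscr U}K_h(y-y_i),\qquad \tilde f(y)=\frac1N\sum_{i\in\mathscr U}\frac{\delta_i}{\pi_i}K_h(y-y_i).$$
The census MHDE is $\bar\theta=\vartheta(\bar f^{1/2})$. The estimator of [2] is $\hat\theta_{\rm HT}=\vartheta(\tilde f^{1/2})$, since normalizing $\tilde f$ does not move the maximizer.

Fix $\theta_0$ and a small $\eta>0$. We study
$$\mathscr Y=\{\mathbf y:\|\bar f^{1/2}-\psi_{\theta_0}\|_2\le\eta\},\qquad \mathcal R=\inf_{\hat\theta}\sup_{\mathbf y\in\mathscr Y}\mathbb E\|\hat\theta-\bar\theta\|^2 .$$
The infimum is over all, possibly randomized, functions of $(\mathscr S,(y_i)_{i\in\mathscr S})$. The supremum allows any association between responses and weights.

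### 1.2 Notation

We write
$$M=h^{-d},\qquad L=\log M,\qquad \Lambda(T)=(1+T)\log(1+T),$$
and
$$\beta(t)=\frac{1-2t}{1-t}\quad(t<1/2),\qquad \beta(t)=0\quad(t\ge1/2).$$
Note that $T\le\Lambda(T)\asymp T\log(2+T)$. The effective sample sizes of [2] are $n_{\rm eff}=N^2/\sum_i\pi_i^{-1}$ and $n_{\text{V-eff}}=N^2/\sum_i(\pi_i^{-1}-1)$. Constants $c,C>0$ may depend on the model, $\theta_0$, $K$, $\eta$ and any stated upper bound on the sampling fraction. They do not otherwise depend on the design.

## 2 Methodology

We estimate $\bar f^{1/2}$ directly. At each point this is the square root of a population total.

**The root of a total.** Let $\kappa_i\in[0,1]$ for $i\in V\subset\mathscr U$, and $\kappa=\sum_{i\in V}\kappa_i$. Suppose the design is Poisson, with $\pi_i\ge\alpha$ whenever $\kappa_i>0$. We start from the classical identity
$$\sqrt\kappa=\int_0^\infty(1-e^{-s\kappa})\,\mu(ds),\qquad \mu(ds)=\frac{s^{-3/2}\,ds}{2\sqrt\pi}.\tag{1}$$
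Such representations were used in [11] to reduce concave statistics to distinct counting. Put $\zeta_s=1/(1-e^{-s})$ and $q_{is}=\zeta_s(1-e^{-s\kappa_i})\in[0,1]$, and define
$$F_s(\zeta)=\prod_{i\in V}\Big(1-\frac{q_{is}}{\zeta}\Big),\qquad \hat F_s(\zeta)=\prod_{i\in V}\Big(1-\frac{\delta_iq_{is}}{\pi_i\zeta}\Big).$$
Then $\mathbb E\hat F_s=F_s$ and $F_s(\zeta_s)=e^{-s\kappa}$.

Let $\tau=1/(2\alpha)$. If $\zeta_s\ge\tau$, then $|\hat F_s(\zeta_s)|\le1$, and we estimate $e^{-s\kappa}$ by $E_s=\hat F_s(\zeta_s)$. For $\alpha\ge1/2$ this covers every $s$.

If $\zeta_s<\tau$, we extrapolate by a formula of Carleman type [12]. Given a tuning parameter $T>0$, put $\sigma=\tau+1/T$ and
$$E_s=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=\sigma}\hat F_s(\zeta)\,e^{T(\zeta-\zeta_s)}\frac{\chi_s(\zeta)}{\zeta-\zeta_s}\,d\zeta,\qquad
\chi_s(\zeta)=\frac{\zeta-\frac12}{\zeta_s-\frac12}\cdot\frac{\sigma-\zeta}{\sigma-\zeta_s}\Big(\frac{2\zeta_s}{\zeta+\zeta_s}\Big)^4.\tag{2}$$
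This number is real by conjugate symmetry. The two zeros of $\chi_s$ are used to obtain the exact logarithmic factor. Our estimator of $\sqrt\kappa$ is
$$\hat R=\int_0^\infty(1-E_s)\,\mu(ds).$$

**The root density.** At a point $y$, take $\kappa_i=K((y-y_i)/h)/\|K\|_\infty$. Given $J\ge3$, use $T=\frac{\alpha}{1-\alpha}\log J$ when $\alpha<1/2$. Then
$$\hat r^{\alpha,J}_V(y)=\big(\|K\|_\infty M/N\big)^{1/2}\hat R\qquad\text{estimates}\qquad r_V(y)=\Big(\frac1N\sum_{i\in V}K_h(y-y_i)\Big)^{1/2}.$$

**Unequal probabilities.** Tuning the whole estimator to $\pi_1$ is wasteful when few units have large weights. We therefore add the units in layers. Let $j_0$ be the first index with $\pi_j>1/L$ or $j\pi_j>M$. Put $j_l=2^lj_0$, and let $l_*$ be the first $l\ge0$ with $j_l\ge M$. With
$$V_l=\{j_l,\dots,N\},\qquad \alpha_l=\pi_{j_l},\qquad J_l=3\min(j_l,M),$$
define
$$\hat r=\hat r^{\alpha_{l_*},J_{l_*}}_{V_{l_*}}+\sum_{l<l_*}\Big(\hat r^{\alpha_l,J_l}_{V_l}-\hat r^{\alpha_l,J_l}_{V_{l+1}}\Big).\tag{3}$$
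If $j_0$ does not exist, put $\hat r=0$. The *layered MHDE* is $\vartheta(\hat r)$. It uses neither $\theta_0$ nor $\eta$.

### 2.1 A Note on Computation

Only sampled units within one bandwidth of $y$ enter $\hat r(y)$. Since $\hat F_s$ is a polynomial in $1/\zeta$, the integral (2) is the sum of the residues at $\zeta_s$, $0$ and $-\zeta_s$. If $\alpha\ge1/2$ and only one sampled unit is near $y$, then $\hat R=\sqrt{\kappa_i}/\pi_i$, whereas the HT plug-in uses $\sqrt{\kappa_i/\pi_i}$.

## 3 Theory

We first treat all Poisson designs, then give exact orders on either side of $1/2$, and finally compare with the HT-adjusted MHDE. Every bound on a risk holds for all sufficiently large $\gamma$.

**A1** (Kernel). $K$ is a bounded probability density supported in $[-1,1]^d$.

**A2** (Bandwidth). $h\to0$ and $Nh^d\to\infty$.

**A3** (Model).

1. $\Theta$ is compact and convex, with $\theta_0$ in its interior.
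2. For every $y$, the map $\theta\mapsto\psi_\theta(y)$ is $p+1$ times continuously differentiable near $\Theta$. Its partial derivatives of orders $0,\dots,p+1$ are bounded by an envelope $W\in L^1\cap L^\infty$.
3. $\|\psi_\theta-\psi_{\theta_0}\|_2>0$ for $\theta\ne\theta_0$, and $\mathbf A=\int\nabla\psi_{\theta_0}\nabla\psi_{\theta_0}^\top$ is positive definite.
4. For some $y_*$, the map $(\theta,y)\mapsto\nabla\psi_\theta(y)$ is continuous and nonzero at $(\theta_0,y_*)$.

Gradients are taken in $\theta$. On compact convex parameter sets, A3 covers the normal and lognormal models, and the Gamma and Weibull models with shape greater than one. The radius $\eta$ is any fixed number in $(0,\eta_0]$, with $\eta_0$ from Lemma A.1.

### 3.1 Minimax risk under Poisson designs

For $1\le j\le N$, put $a_j=\min(j,M)$ and $b_j=\min(j,M/\pi_j)$, and define
$$D_j=\frac{(1-\pi_j)\,a_j^{\beta(\pi_j)}\,b_j}{MN},\qquad D=\max_{j\le N}D_j .$$

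**Theorem 3.1** (Arbitrary inclusion probabilities). *Under A1–A3, every Poisson design satisfies*
$$cL^{-13}D\le\mathcal R\le CL^5D .$$
*The layered MHDE attains the upper bound.*

No bound on the weights is assumed. The upper bounds here and below rest on the following pointwise result.

**Proposition 3.2** (Bias and variance for the root of a total). *In the setting of Section 2, if $\alpha\ge1/2$, then $\mathbb E\hat R=\sqrt\kappa$ and $\operatorname{Var}\hat R\le C(1-\alpha)$. If $\alpha<1/2$ and $\rho=\min\{1+T,(1-2\alpha)^{-1}\}$, then*
$$(\mathbb E\hat R-\sqrt\kappa)^2\le C\rho^2\frac{e^{-T}}{\Lambda(T)},\qquad \operatorname{Var}\hat R\le\frac C\alpha+C\rho^4\frac{e^{T(1-2\alpha)/\alpha}}{\Lambda(T)} .$$
*The constant $C$ is absolute.*

### 3.2 Exact rates on either side of one half

**Theorem 3.3** (The attainable finite-population correction). *Under A1–A3, every Poisson design with $\pi_1\ge1/2$ satisfies*
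$$\mathcal R\asymp\frac1N\cdot\frac1M\sum_{j\le M}(1-\pi_j).$$
*This order is attained by maximizing the design-unbiased affinity $\langle\psi_\theta,\hat r^{1/2,M}_{\mathscr U}\rangle$.*

For $\pi_i\equiv\alpha\ge1/2$ the order is $1/n_{\text{V-eff}}$, even when $\alpha\to1$.

**Theorem 3.4** (Sampling fractions below one half). *Assume A1–A3. Let $n=\alpha N$, where $\alpha$ may vary with $\gamma$ but is bounded by a constant smaller than $1/2$. Suppose $n/(ML^2)\to\infty$, and put*
$$Q=\frac{M^{\beta(\alpha)}}{nL\log(2+\alpha L)} .$$

*(i) Under Poisson sampling with $\pi_i\equiv\alpha$, and under every design of fixed size $n$,*
$$\inf_{\hat\theta}\sup_{\mathbf y\in\mathscr Y}\mathbb P\big(\|\hat\theta-\bar\theta\|^2\ge cQ\big)\ge\tfrac14 .$$

*(ii) Under every Poisson design with $\pi_1\ge\alpha$, and under simple random sampling of $n$ units without replacement (SRS–WOR), $\mathcal R\le CQ$.*

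*In particular, $\mathcal R\asymp Q$ under equal-probability Poisson sampling and under SRS–WOR.*

**Remark 3.5.** Since $nQ\to\infty$, no estimator under the designs in (i) makes $\sqrt n(\hat\theta-\bar\theta)$ tight uniformly over $\mathscr Y$. This holds however slowly $h$ decreases and however small $\eta$ is. It does not contradict a limit theorem for one fixed smooth superpopulation density.

### 3.3 The HT-adjusted MHDE

**Theorem 3.6.** *Assume A1–A3 and Poisson sampling with $\pi_i\equiv\alpha$, where $\alpha$ is bounded away from one. If $n=\alpha N$ satisfies $nh^d\to\infty$, then*
$$\sup_{\mathbf y\in\mathscr Y}\mathbb E\|\hat\theta_{\rm HT}-\bar\theta\|^2\asymp\frac1{nh^d}.$$

**Remark 3.7.** The scale $nh^d$ in the conditional bound of [2] is thus the correct worst-case scale for that estimator. For fixed $\alpha\in[1/2,1)$, its risk exceeds the minimax risk by a factor of order $h^{-d}$. In the equal-probability Poisson setting of Theorem 3.4, the factor has order $M^{\alpha/(1-\alpha)}L\log(2+\alpha L)$.

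The upper bounds are proved in Appendix B, the lower bounds in Appendix C, and Theorem 3.6 in Appendix D.

## 4 Examples

Each example is a Poisson design, and each rate follows by evaluating $D$ in Theorem 3.1.

**A few high-leverage units.** Fix $u\in(0,1]$ and $t\in(0,1/2)$. Give $\lfloor M^u\rfloor$ units probability $t$ and all others probability $3/4$. Then $n_{\rm eff}\sim3N/4$ and $n_{\text{V-eff}}\sim3N$ for every $u$ and $t$. However,
$$\mathcal R=N^{-1}M^{\{u(1+\beta(t))-1\}_++o(1)}.$$
The root-$n$ rate fails by a power of the bandwidth once $u>(1-t)/(2-3t)$.

**Bounded weights.** If $\pi_1$ and $\pi_{\lceil M\rceil}$ both tend to $t\in(0,1)$, then $\mathcal R=N^{-1}M^{\beta(t)+o(1)}$. In probability-proportional-to-size sampling of this kind, the smallest sizes determine the exponent.

**Unbounded weights.** Let $\pi_j=j/N$. About half of the population is sampled, and both effective sample sizes are asymptotic to $N/\log N$. Every $D_j$ is at most $(M/N)^{1/2}$, and $j=\lfloor(MN)^{1/2}\rfloor$ attains this value up to a factor $M^{o(1)}$. Hence $\mathcal R=(Nh^d)^{-1/2}M^{o(1)}$.

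## 5 Discussion

The usual effective sample sizes do not describe the accuracy that a design can guarantee for the census MHDE. The square root gives sparsely populated regions a large influence, and those regions may contain exactly the units that are least likely to be sampled. When every inclusion probability is at least one half, the resulting bias can be removed with bounded variance. Below one half it can only be reduced. At $\alpha=10^{-3}$, one of the fractions simulated in [2], the optimal exponent is $\beta(\alpha)=998/999$, so the HT-adjusted MHDE is close to optimal in its power of $h$.

We have not optimized the logarithmic powers in Theorem 3.1. The exact order as $\alpha\uparrow1/2$ is not determined here, and we have not studied the numerical performance of the layered estimator.

## Appendix A. Technical Lemmas

**Lemma A.1** (Stability of the maximizer). *There is $\eta_0>0$ such that the following holds for all $r,r'$ within $L^2$-distance $\eta_0$ of $\psi_{\theta_0}$. The maximizer $\vartheta(r)$ is unique and interior, and*
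$$\langle\psi_{\vartheta(r)}-\psi_\theta,r\rangle\ge c\|\theta-\vartheta(r)\|^2\qquad(\theta\in\Theta),\tag{4}$$
$$\vartheta(r')-\vartheta(r)=\bar{\mathbf A}^{-1}\langle\nabla\psi_{\vartheta(r)},r'-r\rangle,\qquad\|\bar{\mathbf A}^{-1}\|\le C.\tag{5}$$
*Here $\bar{\mathbf A}$ depends on $r,r'$. Moreover, $\vartheta(r)\to\theta_0$ and $\bar{\mathbf A}\to\mathbf A$ as $r,r'\to\psi_{\theta_0}$.*

*Proof.* Write $\Gamma_r(\theta)=\langle\psi_\theta,r\rangle$. For $r=\psi_{\theta_0}$ this equals $1-\frac12\|\psi_\theta-\psi_{\theta_0}\|_2^2$. It has its unique maximum at $\theta_0$, with Hessian $-\mathbf A$. By Cauchy–Schwarz, $r\mapsto\Gamma_r$ is Lipschitz from $L^2$ to $C^2(\Theta)$.

Take any sufficiently small open ball about $\theta_0$. For $r$ close enough to $\psi_{\theta_0}$, we have $-\nabla^2\Gamma_r\succeq\mathbf A/2$ on the ball and $\Gamma_r\le\Gamma_r(\theta_0)-c$ outside it. This gives uniqueness, (4) and the convergence of $\vartheta(r)$.

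Finally, $\nabla\Gamma_{r'}(\vartheta(r'))=0$ and $\nabla\Gamma_{r'}(\vartheta(r))=\langle\nabla\psi_{\vartheta(r)},r'-r\rangle$. Hence (5) holds with $\bar{\mathbf A}$ the average of $-\nabla^2\Gamma_{r'}$ over the segment joining the two maximizers. ∎

**Lemma A.2** (From the affinity to the parameter). *For $\mathbf y\in\mathscr Y$ and any bounded function $\hat r$ computed from the sample,*
$$\mathbb E\|\vartheta(\hat r)-\bar\theta\|^2\le C\sup_{|w|\le W}\mathbb E\langle w,\hat r-\bar f^{1/2}\rangle^2 .$$

*Proof.* Put $\hat\theta=\vartheta(\hat r)$ and $H(\theta)=\langle\psi_\theta,\hat r-\bar f^{1/2}\rangle$. By (4) and the optimality of $\hat\theta$,
$$c\|\hat\theta-\bar\theta\|^2\le H(\hat\theta)-H(\bar\theta)\le\|\hat\theta-\bar\theta\|\sup_\Theta\|\nabla H\| .$$
The Sobolev inequality on $\Theta$ bounds $\sup\|\nabla H\|^2$ by $C\sum_{1\le|k|\le p+1}\int_\Theta(\partial^kH)^2$. Take expectations and use $|\partial^k\psi_\theta|\le W$. ∎

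**Lemma A.3** (An oscillatory integral). *Let $A$ be continuously differentiable on $\mathbb R$, with $|A(v)|+|vA'(v)|\le a|v|(1+|v|)^{-3}$. Then, for all $\lambda>0$ and $k\ge0$,*
$$\Big|\int_{\mathbb R}A(v)e^{\mathrm i(\lambda v-2k\arctan v)}\,dv\Big|\le Ca\lambda^{-1/2}.$$

*Proof.* We use van der Corput's bounds [13, Chapter VIII, Proposition 2]. The integral of $e^{\mathrm i\Phi}$ over an interval is at most $C/t$ in modulus if $\Phi'$ is monotone and $|\Phi'|\ge t$. It is at most $C/\sqrt t$ if $|\Phi''|\ge t$.

Let $\Phi(v)=\lambda v-2k\arctan v$, and consider a subinterval of $[x,2x]$ with $x>0$.

- If $4k\le\lambda(1+x^2)$, then $\Phi'$ is nondecreasing and at least $\lambda/2$. The integral is at most $C\min(x,1/\lambda)\le C\sqrt{x/\lambda}$.
- Otherwise, $\Phi''=4kv/(1+v^2)^2\ge\lambda x/\{16(1+x^2)\}$.

In both cases the integral is at most $C(1+x)/\sqrt{\lambda x}$. The supremum and the variation of $A$ on $[x,2x]$ are at most $Cax(1+x)^{-3}$. After integration by parts, this interval contributes at most $Ca\lambda^{-1/2}\sqrt x(1+x)^{-2}$. Sum over $x=2^l$, $l\in\mathbb Z$, and treat $v<0$ symmetrically. ∎

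## Appendix B. Proof of the Upper Bounds

### B.1 Proof of Proposition 3.2

We use Minkowski's inequality in the form $\operatorname{sd}(\hat R)\le\int\operatorname{sd}(E_s)\,\mu(ds)$.

**The unbiased range $\zeta_s\ge\tau$.** Put $x_i=1-e^{-s\kappa_i}$. The $i$th factor of $E_s$ has mean $1-x_i$, variance $x_i^2(1/\pi_i-1)$ and second moment $1-2x_i+x_i^2/\pi_i$. If $s\le\alpha$ or $\alpha\ge2/3$, this second moment is at most $e^{-x_i/2}$. Telescoping the two products in $\mathbb EE_s^2-(\mathbb EE_s)^2$ then gives
$$\operatorname{Var}E_s\le2\,\frac{1-\alpha}\alpha\Big(\sum_ix_i^2\Big)e^{-\sum_ix_i/2}.\tag{6}$$
For $s\le1$ we have $s\kappa_i/2\le x_i\le s\kappa_i$. The right side of (6) is then at most $2\alpha^{-1}(1-\alpha)s^2\kappa e^{-s\kappa/4}$, whose square root has $\mu$-integral at most $C\sqrt{(1-\alpha)/\alpha}$.

If $\alpha\ge2/3$ and $s>1$, (6) is at most $C(1-\alpha)$. If $\alpha<2/3$ and $s>\alpha$, use $|E_s|\le1$ and $\mu(\alpha,\infty)\le\alpha^{-1/2}$. Thus this range contributes no bias and at most $C\sqrt{(1-\alpha)/\alpha}$ to the standard deviation. This settles the case $\alpha\ge1/2$.

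**Shifting the contour.** Let $1<\zeta_s<\tau$. Take expectations in (2) and move the line to $\operatorname{Re}\zeta=1/2$. The integrand is $O(|\zeta|^{-3})$ in the strip. Its only pole there is $\zeta_s$, with residue $e^{-s\kappa}$.

On the line $\zeta=b(1+\mathrm iv)$, put $A_b(v)=b\chi_s(\zeta)/(\zeta-\zeta_s)$ and
$$I(b,F)=\frac{e^{T(b-\zeta_s)}}{2\pi}\int_{\mathbb R}F(\zeta)\,e^{\mathrm iTbv}A_b(v)\,dv .$$
Then $E_s=I(\sigma,\hat F_s)$ and $\mathbb EE_s-e^{-s\kappa}=I(\frac12,F_s)$.

In both integrals, the function $F$ has the form
$$\prod_i\{1-p_i+p_i(1-2b/\zeta)\},\qquad p_i\in[0,1].$$
Indeed, $p_i=\delta_iq_{is}/(2\sigma\pi_i)$ in the first and $p_i=q_{is}$ in the second. Thus $F$ is a convex combination of nonnegative integer powers of $1-2b/\zeta=-e^{-2\mathrm i\arctan v}$. In particular $|F|\le1$, and Lemma A.3 can be applied to each power.

**The amplitudes.** Put $\rho_s=\sigma/(\sigma-\zeta_s)$. For $b=1/2$,
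$$|\zeta-\tfrac12|=|v|/2,\qquad|\sigma-\zeta|\le\sigma(\zeta_s+|v|)/\zeta_s,\qquad|\zeta\pm\zeta_s|\ge c(\zeta_s+|v|).$$
For $b=\sigma$, we have $|\zeta-\frac12|\le\sigma(1+|v|)$, $|\sigma-\zeta|=\sigma|v|$, and
$$|\zeta+\zeta_s|\ge c\sigma(1+|v|),\qquad|\zeta-\zeta_s|\ge c(\sigma-\zeta_s)(1+|v|).$$
Consequently,
$$|A_{1/2}(v)|\le\frac{C\rho_s\zeta_s^2|v|}{(\zeta_s+|v|)^4},\qquad|A_\sigma(v)|\le\frac{C\rho_s^2|v|}{(1+|v|)^4}.$$
Each $A_b$ is a constant times seven factors $(\zeta-t)^{\pm1}$ with $t$ real. Hence $|vA_b'|\le7|A_b|$.

Apply Lemma A.3 with $a=C\rho_s\zeta_s$ and $a=C\rho_s^2$, respectively. Use also $\int|A_{1/2}|\le C\rho_s$ and $T\sigma=T\tau+1\ge1+T$. This yields
$$|\mathbb EE_s-e^{-s\kappa}|\le C\rho_se^{-T(\zeta_s-1/2)}\min(1,\zeta_sT^{-1/2}),\qquad|E_s|\le\frac{C\rho_s^2e^{T(\tau-\zeta_s)}}{\sqrt{1+T}}.$$

**Integration over $s$.** Put $x=T(\zeta_s-1)=T/(e^s-1)$. Since $\sigma-\zeta_s\ge1/T$,
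$$\rho_s=\frac\sigma{\sigma-1}\Big(1+\frac{\zeta_s-1}{\sigma-\zeta_s}\Big)\le\rho(1+x).$$
Also $\min(1,\zeta_sT^{-1/2})\le C(1+x)/\sqrt{1+T}$. The two bounds become
$$|\mathbb EE_s-e^{-s\kappa}|\le\frac{C\rho e^{-T/2}}{\sqrt{1+T}}(1+x)^2e^{-x},\qquad|E_s|\le\frac{C\rho^2e^{T(\tau-1)}}{\sqrt{1+T}}(1+x)^2e^{-x}.$$
Let $s_0=\log(1+T)$. By convexity of $e^s-1$,
$$(1+x)^2e^{-x}\le C\min(1,1/x)\le C\min(1,s/s_0).$$
The $\mu$-integral of the right side is $C/\sqrt{s_0}$. Since $2(\tau-1)=(1-2\alpha)/\alpha$, the proposition follows. ∎

### B.2 Upper bounds in Theorems 3.1, 3.3 and 3.4

**Local dependence.** Suppose $Z(y)$ depends only on those $\delta_i$ with $\|y-y_i\|_\infty\le h$. Under Poisson sampling, $Z(y)$ and $Z(y')$ are independent when $\|y-y'\|_\infty>2h$. For $|w|\le W$ this gives
$$\mathbb E\langle w,Z\rangle^2\le\Big(\int W|\mathbb EZ|\Big)^2+(4h)^d\int W^2\operatorname{Var}Z.\tag{7}$$

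Now let $Z$ be an error $\hat r_V^{\alpha,J}-r_V$, or the difference of two such errors with the same $\alpha$ and $J$. Suppose $Z$ vanishes outside a deterministic set on which $\int(W+W^2)\le CJ/M$. For $\alpha<1/2$, our choice of $T$ gives $e^{-T}=J^{\beta(\alpha)-1}$ and $e^{T(1-2\alpha)/\alpha}=J^{\beta(\alpha)}$. Proposition 3.2 and (7) imply
$$\mathbb E\langle w,Z\rangle^2\le\frac C{MN}\Big\{\frac{J(1-\alpha)}\alpha+\mathbf 1\{\alpha<\tfrac12\}\frac{\rho^4J^{1+\beta(\alpha)}}{\Lambda(T)}\Big\}.\tag{8}$$
The support condition is automatic when $J\ge M$. In each case below, Lemma A.2 transfers the bound to the parameter.

**Theorem 3.1.** The targets of the terms in (3) telescope to $r_{V_0}$. For $l<l_*$, the $l$th term and its target vanish unless $y$ is within $h$ of one of the $j_l$ units in $V_l\setminus V_{l+1}$. These points form a set of volume at most $2^dj_l/M$. Hence (8) applies to every term.

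Write $j=j_l$. Since $j\ge j_0$, either $\pi_j>1/L$ or $j\pi_j>M$. In both cases $a_j/\pi_j\le Lb_j$.

- If $\pi_j\le1/4$, then $\rho\le2$ and $\Lambda(T)\ge T\ge\pi_j$, so (8) is at most $CLD_j$.
- If $1/4<\pi_j<1/2$, then $\rho^4/\Lambda(T)\le CL^3$, so (8) is at most $CL^3D_j$.
- If $\pi_j\ge1/2$, then (8) is at most $CD_j$.

There are at most $CL$ terms. By Minkowski's inequality, $\mathbb E\langle w,\hat r-r_{V_0}\rangle^2\le CL^5D$.

It remains to account for the omitted units. Let $j$ be their number, with $j=N$ and $V_0=\varnothing$ if $j_0$ does not exist. If $j\ge1$, then $\pi_j\le1/L$ and $b_j=j$, so $a_j^{\beta(\pi_j)}\ge ca_j$. Also $0\le\bar f^{1/2}-r_{V_0}\le r_{\{1,\dots,j\}}$. The last function has squared norm $j/N$ and support of volume at most $2^dj/M$. Cauchy–Schwarz gives
$$\langle W,\bar f^{1/2}-r_{V_0}\rangle^2\le C\,\frac{a_j}M\cdot\frac jN\le CD_j .$$

**Theorem 3.3.** The estimator $\hat R$ does not depend on the choice of $\alpha\ge1/2$. At each $y$ we may therefore apply Proposition 3.2 with the smallest probability among the units near $y$. The bias is zero, and
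$$\operatorname{Var}\hat r^{1/2,M}_{\mathscr U}(y)\le\frac{CM}N\Big\{1-\pi_{\lfloor M\rfloor}+\sum_{j\le M}(1-\pi_j)\mathbf 1\{\|y-y_j\|_\infty\le h\}\Big\}.$$
Insert this in (7), and use $1-\pi_{\lfloor M\rfloor}\le2M^{-1}\sum_{j\le M}(1-\pi_j)$.

**Theorem 3.4(ii).** For a Poisson design use $\hat r^{\alpha,M}_{\mathscr U}$. Here $\rho\le C$ and $\Lambda(T)\asymp\alpha L\log(2+\alpha L)$. Thus (8) is at most $C(n^{-1}+Q)\le CQ$.

Under SRS–WOR, put $\alpha'=\alpha(1-1/L)$ and draw $n'\sim\operatorname{Bin}(N,\alpha')$. If $n'\le n$, apply the preceding estimator, with $\alpha'$ in place of $\alpha$, to a random subsample of size $n'$. Otherwise return any point of $\Theta$.

The subsample can be coupled with a Poisson sample of probability $\alpha'$ so that they agree unless $n'>n$. By Chernoff's bound and $L\le\log n$, that event has probability at most $e^{-cn/L^2}\le C/n$. Replacing $\alpha$ by $\alpha'$ changes $Q$ by a bounded factor, and $\Theta$ is bounded. ∎

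## Appendix C. Proof of the Lower Bounds

### C.1 Test populations

**A region where the functional is almost linear.** Put $v_*=\nabla\psi_{\theta_0}(y_*)$ and $\Psi\theta=v_*^\top\mathbf A\theta/\|v_*\|^2$. Fix $\varepsilon\in(0,1/2]$. By (5) and A3, there are $\eta'\in(0,\eta]$ and a cube $B$ centered at $y_*$ such that
$$\Big|\Psi\vartheta(r')-\Psi\vartheta(r)-\int(r'-r)\Big|\le\varepsilon\int|r'-r|\tag{9}$$
whenever $r,r'$ are within $\eta'$ of $\psi_{\theta_0}$ and agree outside $B$. We use $\varepsilon=1/2$ except in Appendix D.

Let $g$ be $f_{\theta_0}$ conditioned on the complement of the concentric cube with twice the side of $B$. Shrink $B$ until $\|\sqrt g-\psi_{\theta_0}\|_2\le\eta'/2$.

Choose centers $z_1,\dots,z_{J_*}$, with $cM\le J_*\le M$, so that the functions $\varphi_j=\{K_h(\cdot-z_j)/N\}^{1/2}$ have disjoint supports in $B$. They satisfy
$$\|\varphi_j\|_2^2=1/N,\qquad\int\varphi_j=u:=(MN)^{-1/2}\int\sqrt K .$$

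**The bulk.** Let $\mathscr U_0$ be a set of $N_0=o(N)$ units. The KDE of $k$ i.i.d. draws from any density converges to that density in $L^1$, in probability, when $h\to0$ and $kh^d\to\infty$ [14]. By fixing a suitable realization of draws from $g$, we can assign values to the other units so that $r_{\rm b}:=r_{\mathscr U\setminus\mathscr U_0}$ vanishes on $B$ and tends to $\sqrt g$ in $L^2$.

For $x\in[0,\infty)^{J_*}$ with $\|x\|^2\le N_0$, put $r[x]=r_{\rm b}+\sum_jx_j\varphi_j$. These functions are all within $\eta'/2+o(1)$ of $\psi_{\theta_0}$.

**The variable units.** Each unit in $\mathscr U_0$ is placed at one of the centers or at a remote point $z_0$. Every resulting population belongs to $\mathscr Y$. If $x_j^2$ units are at $z_j$, then $\bar f^{1/2}$ equals $r[x]$ plus a bump at $z_0$.

By (5), this bump changes $\vartheta$ by at most $C\|W\mathbf 1\{\|\cdot-z_0\|_\infty\le h\}\|_2$. For fixed $\gamma$, this tends to zero as $z_0\to\infty$, uniformly over the placements. The position of $z_0$ does not affect the information in the sample. We take it so far away that the change is negligible relative to each bound below, and write $\bar\theta=\vartheta(r[x])$.

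**Lemma C.1** (Unobserved units). *For every design and every $J\le J_*$,*
$$\mathcal R\ge\frac c{MN}\sum_{j\le J}(1-\pi_j).$$

*Proof.* Take $\mathscr U_0=\{1,\dots,J\}$ and independent fair bits $\xi_j$. Place unit $j$ at $z_j$ if $\xi_j=1$, and at $z_0$ otherwise. By (9), changing $\xi_j$ from $0$ to $1$ increases $\Psi\bar\theta$ by at least $u/2$, whatever the other bits are.

Given the data, the variables $2\xi_j-1$ with $j\notin\mathscr S$ are centered and orthonormal. Each has conditional covariance at least $u/4$ with $\Psi\bar\theta$. By Bessel's inequality, the posterior variance of $\Psi\bar\theta$ is at least $(u^2/16)\sum_{j\le J}(1-\delta_j)$. Take expectations. ∎

Taking $J=J_*$ proves the lower bound in Theorem 3.3, because $1-\pi_j$ is nonincreasing and $J_*\ge cM$.

### C.2 Two priors

For a summable sequence $\nu$ on $\{0,1,\dots\}$, let $\nu P_\alpha=\sum_k\nu(k)\operatorname{Bin}(k,\alpha)$ be its binomial thinning.

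**Lemma C.2.** *Let $0<\alpha<1$ and $T\ge1$. There are distributions $\nu_0,\nu_1$ on $\{0,1,\dots\}$ with equal means and second moments at most $CT^2/\alpha^4$, such that*
$$\mathbb E_{\nu_0}\sqrt k-\mathbb E_{\nu_1}\sqrt k\ge\frac{ce^{-T/2}}{\sqrt{\Lambda(T)}},\qquad\chi^2(\nu_1P_\alpha\,\|\,\nu_0P_\alpha)\le\frac{e^{-T(1-\alpha)/\alpha}}{100}.$$

*Proof.* For $|z|<1$ put $\zeta=1/(1-z)$, so that $\operatorname{Re}\zeta>1/2$. Define
$$G_T(z)=\zeta^{-6}e^{-T(\zeta-1/2)}=\sum_{k\ge0}\Delta(k)z^k .$$
Since $d\zeta/dz=\zeta^2$, we have $|G_T|\le C$ and $|G_T'''|\le CT^3$ on the disc. Parseval's identity, followed by Cauchy–Schwarz, gives
$$\sum_k\Delta(k)^2(1+k/T)^6\le C,\qquad\sum_k|\Delta(k)|(1+k/T)^2\le C\sqrt T.\tag{10}$$
Letting $z\uparrow1$ in $G_T$ and $G_T'$ shows that $\sum\Delta(k)=\sum k\Delta(k)=0$.

Put $\ell=T/\alpha$. The generating function of $\Delta P_\alpha$ is
$$G_T(1-\alpha+\alpha z)=\alpha^6e^{-(\ell-T)/2}G_\ell(z).$$
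Hence (10), with $\ell$ in place of $T$, gives
$$\sum_j(\Delta P_\alpha)(j)^2(1+j/\ell)^6\le C\alpha^{12}e^{-(\ell-T)}.\tag{11}$$

Let $\lambda$ have the convex density $q(\lambda)=3\ell^{-1}(1+\lambda/\ell)^{-4}$ on $(0,\infty)$, and let $\nu$ be the resulting mixture of $\operatorname{Poisson}(\lambda/\alpha)$ laws. Its second moment is at most $C\ell^2/\alpha^2$. Jensen's inequality for the $\operatorname{Gamma}(j+1,1)$ law gives
$$(\nu P_\alpha)(j)=\int\frac{e^{-\lambda}\lambda^j}{j!}q(\lambda)\,d\lambda\ge q(j+1)\ge c\ell^{-1}(1+j/\ell)^{-4}.\tag{12}$$

Put $\epsilon=c_1/\sqrt T$, with $c_1$ a small absolute constant. By (10), $t:=\epsilon\sum\Delta^+=\epsilon\sum\Delta^-\le1/2$. Define
$$\nu_0=(1-t)\nu+\epsilon\Delta^-,\qquad\nu_1=(1-t)\nu+\epsilon\Delta^+ .$$
The means agree, and (10) bounds the second moments. By (11) and (12), the $\chi^2$ divergence is at most $C\epsilon^2\ell\alpha^{12}e^{-(\ell-T)}\le Cc_1^2e^{-(\ell-T)}$. This gives the stated bound when $c_1$ is small.

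Finally, by (1),
$$\mathbb E_{\nu_0}\sqrt k-\mathbb E_{\nu_1}\sqrt k=\epsilon\int G_T(e^{-s})\,\mu(ds).$$
The integrand is positive. For $s\ge\log(1+T)$ we have $\zeta_s\le1+1/T$, so it is at least $2^{-6}e^{-T/2-1}$. This range has $\mu$-measure $c/\sqrt{\log(1+T)}$. ∎

### C.3 From the priors to a survey

The next result uses two fuzzy hypotheses [15, Section 2.7.4]. Units are grouped into bundles with a common response, which lets us handle very small inclusion probabilities.

**Proposition C.3.** *Let $1/L\le\alpha\le1/2$. Let $\mathscr U_0$ consist of $m$ disjoint bundles of $\omega$ units each, with $m\omega=o(N)$. The bundles may be random, independently of $\mathscr S$. Suppose $|\mathscr S\cap\mathscr U_0|$ has mean and variance at most $\alpha m$. Let $J\le J_*$ satisfy*
$$\frac{\alpha m}{JL^2}\to\infty,\qquad\frac{J^{\beta(\alpha)}}{L^3}\to\infty.\tag{13}$$
*Then*
$$\inf_{\hat\theta}\sup_{\mathbf y\in\mathscr Y}\mathbb P\Big(\|\hat\theta-\bar\theta\|^2\ge\frac{c\,\omega J^{1+\beta(\alpha)}}{MN\Lambda(\alpha L)}\Big)\ge\frac14 .$$

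*Proof.* Apply Lemma C.2 with
$$\alpha'=\alpha(1+2/L),\qquad T=1+\frac{\alpha'}{1-\alpha'}\log J .$$
Then $\alpha'\le3/4$, $T\le C\alpha L$ and $e^{-T}\ge cJ^{\beta(\alpha)-1}$. The second moments of the priors are at most $C(L/\alpha)^2$, and the $\chi^2$ divergence is at most $1/(100J)$.

Under hypothesis $i\in\{0,1\}$, draw $k_1,\dots,k_J$ independently from $\nu_i$, and put $k_+=\sum_jk_j$. Place $k_j$ bundles at $z_j$ and the others at $z_0$, in a uniformly random arrangement. Since $\mathbb Ek_+\le CJL/\alpha=o(m)$, the event $k_+>m/2$ has probability $o(1)$. On that event, place all bundles at $z_0$.

**Separation of the targets.** Put $x_j=\sqrt{\omega k_j}$ for $j\le J$, and $x_j=0$ otherwise. Let $\theta^{(i)}=\vartheta(r[\mathbb E_ix])$. By (9) and Lemma C.2,
$$\|\theta^{(0)}-\theta^{(1)}\|^2\ge\frac{c\,\omega J^{1+\beta(\alpha)}}{MN\Lambda(\alpha L)}.\tag{14}$$
On $\{k_+\le m/2\}$, (5) gives
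$$\|\bar\theta-\theta^{(i)}\|\le C\Big\|\sum_j(x_j-\mathbb E_ix_j)\langle\nabla\psi_{\theta^{(i)}},\varphi_j\rangle\Big\| .$$
By independence, the right side has second moment at most $C\omega JL/(\alpha MN)$. Since $\Lambda(\alpha L)\le2\alpha L\log(1+L)$, condition (13) makes this negligible compared with (14). Thus, under hypothesis $i$, the target is within $\frac14\|\theta^{(0)}-\theta^{(1)}\|$ of $\theta^{(i)}$ with probability tending to one.

**Reduction to counts.** Consider a second experiment that retains each bundle independently with probability $\alpha'$. It reports the numbers $X_0,\dots,X_J$ of retained bundles at $z_0,\dots,z_J$.

To simulate the survey from these counts, draw the bundles and $\mathscr S$ independently of them. Assign to the bundles that meet $\mathscr S$ locations drawn without replacement from the retained ones. Because the original arrangement is uniform, this produces the correct conditional law whenever enough bundles were retained. By Chebyshev's inequality,
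$$|\mathscr S\cap\mathscr U_0|\le\alpha m(1+1/L)\le\sum_{j=0}^JX_j$$
except with probability $O(L^2/(\alpha m))=o(1)$. The responses outside $\mathscr U_0$ are fixed. It therefore suffices to compare the two laws of $(X_0,\dots,X_J)$.

**The remote count.** Given the $k_j$, the counts are independent, with $X_j\sim\operatorname{Bin}(k_j,\alpha')$ for $j\ge1$ and $X_0\sim\operatorname{Bin}(m-k_+,\alpha')$. By unimodality of the binomial law,
$$d_{\rm TV}\{\operatorname{Bin}(k,\alpha'),\operatorname{Bin}(k+1,\alpha')\}=\alpha'\max_j\mathbb P\{\operatorname{Bin}(k,\alpha')=j\}\le C\sqrt{\alpha/k}.$$
The number $k_*=\lfloor\mathbb Ek_+\rfloor$ is the same under both hypotheses. Replace $X_0$ by an independent $\operatorname{Bin}(m-k_*,\alpha')$ variable. This changes either law, in total variation, by at most
$$o(1)+C\sqrt{\alpha/m}\;\mathbb E|k_+-k_*|\le o(1)+C\sqrt{JL^2/(\alpha m)}=o(1).$$

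**Conclusion.** The product laws $(\nu_iP_{\alpha'})^{\otimes J}$ have $\chi^2$ divergence at most $e^{1/100}-1$. Hence the two laws of the survey data are within $0.1+o(1)$ in total variation. The test that chooses the $\theta^{(i)}$ nearer to $\hat\theta$ errs with probability at least $0.45-o(1)$ under one hypothesis. When it errs and the target is concentrated as above, $\|\hat\theta-\bar\theta\|\ge\frac14\|\theta^{(0)}-\theta^{(1)}\|$. Now use (14). ∎

### C.4 Lower bounds in Theorems 3.1 and 3.4

**Theorem 3.1.** Let $j$ maximize $D_j$, and write $t=\pi_j$, $a=a_j$ and $b=b_j$. By passing to subsequences, we may treat two cases separately.

First suppose $a^{\beta(t)}<L^9$. If $j\le M$, then $b=a$. If $j>M$, then $M^{\beta(t)}<L^9$ forces $t\ge1/4$, so $b\le4a$. Lemma C.1 with $J=\min(j,J_*)$ gives
$$\mathcal R\ge\frac{c(1-t)a}{MN}\ge cL^{-9}D .$$

Now suppose $a^{\beta(t)}\ge L^9$, so that $t<1/2$ and $a\ge L^9$. Choose
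$$\alpha=\max(t,1/L),\qquad\omega=\max\{1,\lfloor b/(aL)\rfloor\},\qquad m=\lfloor a/L\rfloor,\qquad J=\lfloor a/L^5\rfloor .$$
We have $m\omega\le b/L\le j/L=o(N)$, so the bundles can be taken among the first $j$ units. If $\omega>1$, then $a=M$ and $\omega t\le bt/(ML)\le1/L$. Thus $\omega t\le\alpha$ in all cases, and $|\mathscr S\cap\mathscr U_0|$ has mean and variance at most $\alpha m$.

Next, $\alpha m/(JL^2)\ge cL$. Since $\beta(\alpha)\ge\beta(t)-2/L$, we also have $J^{\beta(\alpha)}\ge ca^{\beta(t)}L^{-5}\ge cL^4$. Hence (13) holds. Using $\omega\ge b/(2aL)$ and $\Lambda(\alpha L)\le L^2$, Proposition C.3 gives
$$\mathcal R\ge\frac c{MN}\cdot\frac b{aL}\cdot\frac{a^{1+\beta(t)}}{L^{10}}\cdot\frac1{L^2}\ge cL^{-13}D .$$

**Theorem 3.4(i).** Put
$$\tilde\alpha=\max(\alpha,1/L),\qquad\omega=\lfloor\tilde\alpha/\alpha\rfloor,\qquad m=\big\lceil N(ML^2/n)^{1/2}/\omega\big\rceil,\qquad J=J_* .$$
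Then $m\omega=o(N)$ and $\tilde\alpha m\ge(nML^2)^{1/2}\gg ML^2$. As $\beta(\tilde\alpha)$ is bounded away from zero, (13) holds at level $\tilde\alpha$.

Choose the bundles uniformly at random. Under the designs in the theorem, $|\mathscr S\cap\mathscr U_0|$ is binomial or hypergeometric, with mean and variance at most $\alpha m\omega\le\tilde\alpha m$. Proposition C.3 gives the threshold
$$\frac{c\,\omega M^{\beta(\tilde\alpha)}}{N\Lambda(\tilde\alpha L)}.$$
If $\alpha\ge1/L$, this has order $Q$ by definition. If $\alpha<1/L$, then $\omega\asymp1/(\alpha L)$ and $M^{\beta(\tilde\alpha)}\asymp M^{\beta(\alpha)}\asymp M$. It again has order $Q$. ∎

## Appendix D. Proof of Theorem 3.6

**Upper bound.** Pointwise, $\mathbb E\tilde f=\bar f$ and $\operatorname{Var}\tilde f\le\|K\|_\infty M\bar f/n$. Where $\bar f>0$, we have $(\tilde f^{1/2}-\bar f^{1/2})^2\le(\tilde f-\bar f)^2/\bar f$, and elsewhere both functions vanish. Hence
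$$\mathbb E(\tilde f^{1/2}-\bar f^{1/2})^2\le\min(2\bar f,\,CM/n).\tag{15}$$
Minkowski's inequality, $W\in L^1$ and Lemma A.2 give the bound $CM/n$.

**Lower bound.** Put $k=\lceil1/\alpha\rceil$ and let $X\sim\operatorname{Bin}(k,\alpha)$. Since $\alpha$ is bounded away from one, Cauchy–Schwarz gives
$$\mathbb E\sqrt{X/(\alpha k)}\le\{1-(1-\alpha)^k\}^{1/2}\le1-2c_2$$
for some constant $c_2>0$.

Use Section C.1 with $\varepsilon=c_2/4$ and $N_0=kJ_*\le2M/\alpha=o(N)$. In population $\mathbf y^1$, place $k$ units at each center. In population $\mathbf y^0$, place all these units at $z_0$. By (9),
$$\Psi\bar\theta(\mathbf y^1)-\Psi\bar\theta(\mathbf y^0)\ge(1-\varepsilon)uJ_*\sqrt k .$$

Use the same sample for both populations. Apply (15) to the bulk alone. Since $r_{\rm b}^2\to g$ in $L^1$ and $M/n\to0$, the root of its HT estimate converges to $\sqrt g$ in $L^2$, in probability. The contribution of $\mathscr U_0$ has expected squared norm $N_0/N\to0$. So (9) applies to the two estimated roots with probability tending to one, and the remote bump is again negligible.

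On $B$ the two roots differ by $\sum_j\sqrt{X_j/\alpha}\,\varphi_j$, where the $X_j$ are independent copies of $X$. By Chebyshev's inequality, with probability tending to one,
$$\Psi\hat\theta_{\rm HT}(\mathbf y^1)-\Psi\hat\theta_{\rm HT}(\mathbf y^0)\le(1+\varepsilon)(1-c_2)uJ_*\sqrt k .$$
On this event the two estimation errors sum to at least $cuJ_*\sqrt k\ge c\sqrt{M/n}$. At least one of the two populations therefore has risk at least $cM/n$. ∎
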